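# THE OPPORTUNITY COST OF THE KNOWLEDGE-GRADIENT POLICY WITH MANY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic Bayesian opportunity cost of the knowledge-gradient policy as the number $M$ of alternatives grows. The priors are independent and normal, with bounded means and with variances bounded away from zero and infinity. The noise is normal with a fixed, known, common variance, and the budget satisfies $M^{1+\delta}\le N\le M^{1/\delta}$ for a fixed $\delta>0$. In this range, the ratio of the policy's opportunity cost to the optimal one is given asymptotically by an explicit integral against the Kolmogorov distribution. The ratio tends to one if and only if $N\gg M^2/\log M$. Over budgets between $M$ and any fixed power $M^{1/\delta}\ge M^2$, the largest ratio is $M^{1+o(1)}$, and the largest factor by which the policy's budget must grow to match the optimal policy has exact order $\sqrt{M/\log M}$. These losses occur even with identical standard normal priors.

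**Key words.** ranking and selection, knowledge gradient, Bayesian simple regret, lower bounds, Brownian bridge

**AMS subject classifications.** 62F07, 62F15, 62L05

## 1. Introduction

An experimenter must select one of $M$ alternatives whose unknown values have independent normal priors. She may first take $N$ noisy measurements, choosing each in the light of the earlier ones. Her *opportunity cost* is the value of the best alternative minus the value of the one she selects. The knowledge-gradient (KG) policy always takes the measurement that would minimize the expected opportunity cost if it were the last.

Frazier, Powell, and Dayanik [3] bound the additive suboptimality of KG and show that it is optimal in three situations:

(i) when $N=1$, and in the limit $N\to\infty$, where its expected opportunity cost vanishes;

(ii) for every $N$, when $M=2$;

(iii) for every $N$, when there is no noise and the prior means and variances are similarly ordered.

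They suggest that optimality at both ends of the range of budgets is a sign of good performance in between. One might therefore hope to extend (ii) and (iii) to approximate optimality with noise and many alternatives, at least for identical priors.

We show that no such extension holds, either for the ratio of opportunity costs or for the ratio of budgets, and we compute the loss. Write $R^{KG}(N)$ and $R^*(N)$ for the expected opportunity costs of KG and of the optimal policy. With standard normal priors, unit noise, and $M^{1+\delta}\le N\ll M^2/\log M$, our results give

$$
R^{KG}(N)\sim\frac{\pi^2}{12\sqrt{2\log M}}\Big(\frac MN\Big)^2,
\qquad
R^*(N)\sim\frac{\sqrt{2\log M}}{N}. \tag{1}
$$

In the same example, KG needs order $M^{3/2}/\sqrt{\log M}$ measurements to match what the optimal policy achieves with a large constant multiple of $M$.

The reason is as follows. Nearly all of the expected opportunity cost comes from the event that the two best alternatives are almost tied. On this event the right course is to spend almost the whole budget on that pair. KG instead revisits all the inferior alternatives whenever the accumulated difference between the pair's measurements sets a new record. It thus pays for its comparison twice: once for the measurements of the pair, and again in proportion to the running maximum of a random walk. This running maximum produces the Kolmogorov distribution.

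Section 2 reviews earlier work, and section 3 gives the model. Section 4 states the results for all priors with bounded parameters, including the transition at $N\asymp M^2/\log M$. Section 5 derives an equation describing how KG spends its budget, and section 6 passes to the limit in that equation. The longer proofs are in Appendix A.

## 2. Literature review

The policy is due to Gupta and Miescke [4] and was developed in [3]. Frazier and Powell [2] study the difficulties caused by nonconcavity of the value of information. Wang and Powell [12] give finite-budget bounds under submodularity assumptions.

The closest work on KG fixes both $M$ and the true values. Ryzhov [11] shows that, as $N\to\infty$, KG measures inferior alternatives in inverse proportion to their gaps from the best. Russo [10] and Yang, Gao, and Ho [13] point out that these proportions are not optimal for large-deviation criteria. Li and Gao [8] bound the proportions and the frequentist opportunity cost, either after an unspecified random time or with a forced initial stage. The inverse-gap rule of [11] is the starting point of our budget equation. These results do not determine the Bayesian opportunity cost, which is governed by gaps that shrink with $N$. At such gaps the number of measurements given to the leading pair remains random to first order.

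Komiyama, Ariu, Kato, and Qin [6], building on Lai [7], show that for a fixed number of Bernoulli alternatives the optimal Bayesian opportunity cost has order $1/N$ and is driven by near ties. Our estimate of $R^*$ serves only as a benchmark. It adapts their argument, including their exchange of the two best values, and uses the successive elimination method of [1].

For growing $M$, Hong, Jiang, and Zhong [5] and Li, Fan, and Hong [9] ask which procedures keep a positive probability of correct selection with a budget linear in $M$, chiefly when the best alternative leads by a fixed margin. The analysis of greedy sampling in [9] counts measurements through boundary crossings, which is related in spirit to section 5.3. We know of no earlier determination of the Bayesian opportunity cost of KG for growing $M$.

## 3. Problem formulation

### 3.1. The model

The values $Y_x\sim\mathcal N(\mu_x^0,1/\beta_x^0)$, $x=1,\dots,M$, are independent. We choose units so that the noise variance is one. The $k$th measurement of $x$ is then represented as $Y_x+W_x(k)-W_x(k-1)$, where the $W_x$ are independent standard Brownian motions, independent of $Y$.

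After $n$ measurements in total, $Y_x$ has posterior mean $\mu_x^n$ and precision $\beta_x^n$. An alternative with the largest posterior mean is a *leader*. At time $N$ a leader $x^N$ is selected. We put
$$R^\pi(N)=\mathbb E^\pi\big[\max_xY_x-Y_{x^N}\big],\qquad R^*(N)=\inf_\pi R^\pi(N).$$

We let $M\to\infty$. The prior may vary with $M$, subject to the following standing assumption.

**Assumption 3.1.** *There is a constant $\kappa\ge1$ such that $|\mu_x^0|\le\kappa$ and $1/\kappa\le\beta_x^0\le\kappa$ for all $M$ and $x$.*

We also fix $\delta\in(0,1/2]$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $\kappa$ and $\delta$, and $c,C$ may change from line to line. Inequalities are asserted for sufficiently large $M$. We write $a\asymp b$ if $c\le a/b\le C$.

Let $d_x=\max_yY_y-Y_x$. Let $\theta$ and $\theta'$ be the gaps from the best value to the second and third best, respectively. Put $H(t)=\sum_x\mathbb P(Y_x>t)$. The prior enters our results through two numbers: the solution $m$ of $H(m)=1$, and the density $\rho$ of $\theta$ at zero.

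**Lemma 3.1.** *Fix $\epsilon\in(0,1/2)$. With constants depending only on $\kappa$, the following hold.*

(a) *$m\asymp\sqrt{\log M}$, $\;M^{c\epsilon}\le H((1-\epsilon)m)\le M^{C\epsilon}$, and $H((1+\epsilon)m)\le M^{-c\epsilon}$.*

(b) *$\rho\asymp m$, and the density of $\theta$ at $t\ge0$ differs from $\rho$ by at most $Ct\log M$. For identical $\mathcal N(0,\sigma^2)$ priors, $m\sim\sigma\sqrt{2\log M}$ and $\rho\sim m/\sigma^2$.*

(c) *$\mathbb P(\theta\le s,\ \theta'\le t,\ \max_x|Y_x|\le\ell)\le C\ell^2st$ for $\ell\ge1$ and $s,t>0$.*

(d) *$\mathbb P(\theta\le s,\ \max_xY_x>(1+\epsilon)m)\le CsmM^{-c\epsilon}$ for $0<s\le1$.*

The proof is in Appendix A.

### 3.2. The knowledge-gradient policy

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $f(z)=z\Phi(z)+\varphi(z)$ and $b(\beta)=\sqrt{\beta(\beta+1)}$. Measuring $x$ adds one to its precision and adds to its mean a centered normal variable with standard deviation $1/b(\beta_x^n)$. Define

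$$
\Delta_x^n=\Big|\mu_x^n-\max_{y\ne x}\mu_y^n\Big|,\qquad
a_x^n=b(\beta_x^n)\Delta_x^n,\qquad
\nu_x^n=\frac{f(-a_x^n)}{b(\beta_x^n)}. \tag{2}
$$

By [3, Theorem 4.1], $\nu_x^n$ is the expected increase in the largest posterior mean from measuring $x$. KG measures a maximizer $x^n$ of $\nu_x^n$; the rule for breaking ties will play no role. By [3, Theorem 3.1], $R^{KG}(N)$ is nonincreasing in $N$.

We write $\nu^n=\nu^n_{x^n}$ and call $a^n=a^n_{x^n}$ the *level* at time $n$. From $f(-a)=\int_0^\infty z\varphi(a+z)\,dz$ we obtain

$$
f(-a-t)\le e^{-at-t^2/2}f(-a),\qquad f(-a)\ge ce^{-a^2}\qquad(a,t\ge0). \tag{3}
$$

We also use $\beta\le b(\beta)\le\beta+1/2$.

A *rival* of $x$ is an alternative attaining the maximum over $y\ne x$ in (2). The next fact is a form of the dominance properties in [4] and [3, Remark 4.2 and Lemma 7.1].

**Lemma 3.2.** *If KG measures $x$ at time $n$ and $y$ is a rival of $x$, then $\beta_y^n\ge\beta_x^n$.*

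*Proof.* Either $y$ is a leader or $x$ is a rival of $y$. In both cases $\Delta_y^n\le\Delta_x^n$. If $\beta_y^n<\beta_x^n$, then (2) would give $\nu_y^n>\nu_x^n$. ∎

## 4. Suboptimality with many alternatives

Let $K$ be the maximum absolute value of a standard Brownian bridge on $[0,1]$. It has the Kolmogorov distribution, $\mathbb P(K>z)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2z^2}$, and $\mathbb EK^2=\pi^2/12$. For $\eta\ge0$ define

$$
\Psi(\eta)=\mathbb E\Big[\big(\eta K+\sqrt{1+\eta^2K^2}\,\big)^2\Big]. \tag{4}
$$

This function is continuous, and $\Psi(0)=1$. Since $2z^2\le2z\sqrt{1+z^2}\le1+2z^2$ for $z\ge0$,

$$
1+\frac{\pi^2\eta^2}{3}\le\Psi(\eta)\le2+\frac{\pi^2\eta^2}{3}. \tag{5}
$$

**Theorem 4.1.** *Under Assumption 3.1, as $M\to\infty$, uniformly over*

$$
M^{1+\delta}\le N\le M^{1/\delta}, \tag{6}
$$

*we have*
$$
R^{KG}(N)=(1+o(1))\,\frac{\rho}{N}\,\Psi\Big(\frac{M}{2m\sqrt N}\Big).
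$$

The proof occupies sections 5 and 6. We compare this formula with the following benchmark, proved in Appendix A.

**Proposition 4.1.** *Under Assumption 3.1, $R^*(N)\ge(1-o(1))\rho/N$ uniformly over $M\le N\le M^{1/\delta}$. There is a constant $C_0\ge1$ such that $R^*(N)\le(1+o(1))\rho/(N-C_0M)$ uniformly over $2C_0M\le N\le M^{1/\delta}$.*

**Corollary 4.1.** *Under Assumption 3.1 and (6),*
$$\frac{R^{KG}(N)}{R^*(N)}\sim\Psi\Big(\frac{M}{2m\sqrt N}\Big).$$
*This ratio tends to one if and only if $N\log M/M^2\to\infty$. If $N\log M/M^2\to0$, then*
$$R^{KG}(N)\sim\frac{\pi^2\rho}{12}\Big(\frac{M}{mN}\Big)^2.$$

*Proof.* Combine Theorem 4.1, Proposition 4.1, (5), and Lemma 3.1(a). ∎

With Lemma 3.1(b), this gives (1). To express the loss in measurements, let
$$N^{KG}(N)=\min\{N':R^{KG}(N')\le R^*(N)\}.$$

**Corollary 4.2.** *Under Assumption 3.1, the following hold as $M\to\infty$.*

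(a) *If $N/M\to\infty$ and $N\log M/M^2\to0$, then $N^{KG}(N)\sim\pi M\sqrt N/(\sqrt{12}\,m)$.*

(b) *$\displaystyle\max_{M\le N\le M^{1/\delta}}N^{KG}(N)/N\asymp\sqrt{M/\log M}$.*

(c) *$\displaystyle\max_{M\le N\le M^{1/\delta}}R^{KG}(N)/R^*(N)=M^{1+o(1)}$.*

*Proof.* We apply Theorem 4.1 with a smaller $\delta$ where necessary. Suppose $M\le N=o(M^2/\log M)$, and let $N'\sim\lambda\pi M\sqrt N/(\sqrt{12}\,m)$ for a fixed $\lambda>0$. Corollary 4.1 gives $R^{KG}(N')\sim\rho/(\lambda^2N)$. Part (a) follows from Proposition 4.1 and the monotonicity of $R^{KG}$.

For $N_0=\lceil2C_0M\rceil$ we have $R^*(N_0)\le3\rho/N_0$. Taking $\lambda=1/2$ gives the lower bound in (b). For the upper bound take $N'=\lceil2N\sqrt M/m\rceil$. By (5) and $N\ge M$,
$$R^{KG}(N')\le(\pi^2/48+o(1))\rho/N<R^*(N).$$

For (c), fix $\delta'\in(0,\delta)$. Monotonicity gives $R^{KG}(N_0)\ge R^{KG}(\lceil M^{1+\delta'}\rceil)=M^{-2\delta'+o(1)}$, while $R^*(N_0)=M^{-1+o(1)}$. Conversely, the ratio is at most $CN$ for $N\le M^{1+\delta'}$, because $R^{KG}(0)\le Cm$. For larger $N$ it is at most $CM$, by Corollary 4.1. Now let $\delta'\downarrow0$. ∎

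Identical priors satisfy the ordering hypothesis of [3, Theorem 7.3], which makes KG optimal at every budget when there is no noise. With any fixed positive noise variance, however small, the same priors satisfy Assumption 3.1 after rescaling. Corollary 4.2 then applies.

## 5. How the policy spends its budget

We assume (6) in this section and the next. Error terms in statements about sample paths are uniform over the event in question. Proofs not given here are in Appendix A.

### 5.1. Typical sample paths

Set
$$w=M^{\delta/100},\qquad \ell=C_1\sqrt{\log M},\qquad A=\min\{\sqrt N,\ Nm/M\},$$
where $C_1$ is a large constant. The number $A$ will be the scale of the level that KG reaches when the two best alternatives are nearly tied. Note that $A\ge w^{100}$, that $N\ge Mw^{100}$, and that $w$ exceeds every fixed power of $\ell$.

Using Lemma 3.1(a), fix $\epsilon\in(0,1/10)$ such that $H((1-4\epsilon)m)\le\sqrt w$. Call $x$ a *contender* if $Y_x\ge(1-4\epsilon)m$. For $x\ne y$ put
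$$X_{xy}(t)=t(Y_x-Y_y)+W_x(t)-W_y(t).$$

Let $\mathcal G$ be the event on which the following three statements hold.

- **(G1)** For all $x$ and all $t,t'\in[0,2N]$, we have $|Y_x|\le\ell$ and $|W_x(t)-W_x(t')|\le\ell\sqrt{1+|t-t'|}$.
- **(G2)** We have $\max_xY_x\ge(1-\epsilon)m$, and there are at most $w$ contenders.
- **(G3)** For all $x\ne y$ and all integers $1\le L,k\le2N$, at most $\ell^2L\sqrt k$ integers $j\in[1,k]$ satisfy $|X_{xy}(j)|\le L$.

Call an event *negligible* if its probability is $O(N^{-3})$. The opportunity cost is at most $2\max_x|Y_x|$, which has second moment $O(\log M)$. By the Cauchy–Schwarz inequality, a negligible event contributes $o(1/N)$ to the expected opportunity cost.

**Lemma 5.1.** *If $C_1$ is large enough, the complement of $\mathcal G$ is negligible. This holds throughout $M\le N\le M^{1/\delta}$.*

Bayes' rule gives $\beta_x^n(\mu_x^n-Y_x)=\beta_x^0(\mu_x^0-Y_x)+W_x(\beta_x^n-\beta_x^0)$. On $\mathcal G$, for $n\le N$, it follows that

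$$
|\mu_x^n-Y_x|\le C_2\ell/\sqrt{\beta_x^n}. \tag{7}
$$

In particular $|\mu_x^n|\le C\ell$. If $t\ge0$ is within one of both $\beta_x^n$ and $\beta_y^n$, it also follows that

$$
|t(\mu_x^n-\mu_y^n)-X_{xy}(t)|\le C\ell. \tag{8}
$$

The next lemma says that KG nearly minimizes $a_x^n$.

**Lemma 5.2.** *If $C_1$ is large enough, then $a^n\le a_y^n+\ell$ for all $y$ and all $n\le N$.*

*Proof.* The ratio of any two numbers $b(\beta_x^n)$ is at most $2\kappa N<e^{\ell^2/2}$. If $a_x^n>a_y^n+\ell$, then (3) gives $\nu_x^n<\nu_y^n$. ∎

A small group of alternatives cannot be compared with one another for long while the level stays low.

**Lemma 5.3.** *On $\mathcal G$, let $\mathcal C$ be any set of alternatives, and let $n_1\le N$, $\ell\le L\le\sqrt N$, and $p_0\ge\kappa$. Suppose that at every $n<n_1$ we have $a^n\le L$, and that whenever $x^n\in\mathcal C$ has precision at least $p_0$, its rivals lie in $\mathcal C$. Then*
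$$\max_{x\in\mathcal C}\beta_x^{n_1}\le C\big(p_0+|\mathcal C|^4\ell^4L^2\big).$$

*Proof.* Denote the left side by $P$. For each integer $k\in[p_0+1,P)$, consider the measurement that first takes the largest precision in $\mathcal C$ above $k$. Just before it, the measured alternative $x$ has precision in $(k-1,k]$. By Lemma 3.2, so does its rival $y\in\mathcal C$. Hence $k|\mu_x-\mu_y|\le2L$, and (8) gives $|X_{xy}(k)|\le CL$. Summing (G3) over pairs in $\mathcal C$ yields
$$P-p_0-2\le C|\mathcal C|^2\ell^2L\sqrt P,$$
which implies the claim. ∎

### 5.2. The initial phase

Let $\tau$ be the first time at which every precision is at least $(C_2\ell/(\epsilon m))^2$. This threshold is bounded by a constant. On $\mathcal G$, from time $\tau$ until time $N$, every posterior mean is within $\epsilon m$ of the truth.

Before $\tau$, KG could be detained by near ties among mediocre alternatives. The following proposition limits this delay.

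**Proposition 5.1.** *There is an event $\mathcal G'\subseteq\mathcal G$ with negligible complement on which $\tau\le Mw$, all precisions at time $\tau$ are at most $M$, and $a^n\le C\ell$ for $n<\tau$.*

The idea is that a small power of $\nu^n$ drifts upward, except at steps where KG measures an alternative of low precision or earns an appreciable expected reward. The first kind of step is limited by counting, and the second by the value of perfect information.

### 5.3. The budget equation

Given $Y$, relabel the alternatives so that $Y_1>Y_2>\cdots>Y_M$. Thus $\theta=d_2$ and $\theta'=d_3$. Let $T(L)=\min\{n:a^n\ge L\}$.

**Proposition 5.2.** *On $\mathcal G'$, uniformly over $w\le L\le A/w^4$, we have $T(L)=o(N)$. Moreover, with $r=\ell^2/L$,*
$$|\mu_x^n-Y_x|+|\mu_1^n-Y_1|\le C\sqrt{r(d_x+r)}\qquad\text{for }x\ne1,\quad T(L)\le n\le N.$$

Take $L=A/w^4$. A leader $x\neq1$ at time $N$ satisfies $d_x\le C\sqrt{r(d_x+r)}$, and so $d_x\le Cr$. On $\mathcal G'$ the opportunity cost is therefore at most $s_0:=w^5/A$. In particular, it vanishes unless $\theta\le s_0$.

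By Lemma 3.1(c), the part of $\mathcal G'$ on which $\theta'<w^{-11}$ contributes at most $C\ell^2s_0^2w^{-11}=o(A^{-2})$ to $R^{KG}(N)$. Define
$$\mathcal E=\mathcal G'\cap\{\theta\le s_0,\ \theta'\ge w^{-11}\}.$$
Since $s_0<w^{-11}$, only alternatives 1 and 2 can be selected on $\mathcal E$. Hence

$$
R^{KG}(N)=\mathbb E\big[\theta\,1_{\mathcal E}1_{\{x^N=2\}}\big]+o(A^{-2}). \tag{9}
$$

Write
$$X=X_{12},\qquad X^*(t)=\max_{s\le t}|X(s)|,\qquad h=\sum_{x\ge3}\frac1{d_x},\qquad p=\min\{\beta_1^N,\beta_2^N\}.$$

**Proposition 5.3.** *On $\mathcal E$, we have $h\asymp M/m$ and*

$$
2p+hX^*(p)=(1+o(1))N,\qquad |p(\mu_1^N-\mu_2^N)-X(p)|\le w^{13}. \tag{10}
$$

In (10), the term $2p$ counts the measurements of the two best alternatives, and $hX^*(p)$ counts all the others.

## 6. Passage to the limit

Equation (10) leads to a sequential test whose integrated error can be computed exactly.

**Lemma 6.1.** *Let $u,v\ge0$, not both zero. Under $\mathbb P_\vartheta$, let $Z(t)=\vartheta t+\sqrt2B(t)$, where $B$ is a standard Brownian motion. Let $Z^*(t)=\max_{s\le t}|Z(s)|$, and let $\hat t$ be the first time at which $F(t)=2ut+vZ^*(t)$ equals one. Almost surely, $F(t)>1$ for all $t>\hat t$, and $Z(\hat t)\ne0$. Furthermore,*
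$$
\int_0^\infty\vartheta\,\mathbb P_\vartheta(Z(\hat t)<0)\,d\vartheta
=I(u,v):=\mathbb E\Big[\big(vK/2+\sqrt{u+v^2K^2/4}\,\big)^2\Big].
$$

*Proof.* If $u=0$, then $|Z(\hat t)|=1/v$, and $|Z|$ exceeds this value at times arbitrarily soon afterward. If $u>0$, then $F$ is strictly increasing. In this case, if $Z(\hat t)=0$, then $Z^*$ is constant on $[s,\hat t]$ for some rational $s<\hat t$, so that $\hat t=(1-vZ^*(s))/(2u)$. The probability that $Z$ vanishes at a later time determined by its path up to $s$ is zero. This proves the first two assertions.

Let $\vartheta>0$, and let $\gamma$ be the last zero of $Z$. From $z>0$ the process returns to zero with probability $e^{-\vartheta z}$. Also, $e^{-\vartheta Z(\hat t)}$ is the likelihood ratio of drift $-\vartheta$ to drift $\vartheta$ at the finite stopping time $\hat t$. Since $\hat t$ is unchanged when $Z$ is replaced by $-Z$,
$$
\mathbb P_\vartheta(\gamma>\hat t)
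=\mathbb P_\vartheta(Z(\hat t)<0)+\mathbb E_\vartheta\big[e^{-\vartheta Z(\hat t)}1_{\{Z(\hat t)>0\}}\big]
=2\,\mathbb P_\vartheta(Z(\hat t)<0).
$$

We now use the classical time inversion of Brownian motion. The process $sZ(1/s)$ is a driftless Brownian motion of variance rate 2 started at $\vartheta$, and $1/\gamma$ is its first zero. Thus $\gamma$ has density $\vartheta(4\pi t)^{-1/2}e^{-\vartheta^2t/4}$. By the strong Markov property of the inverted process, given $\gamma=t$ the path of $Z$ on $[0,t]$ is a Brownian bridge. Hence $Z^*(t)$ has the conditional law of $\sqrt{2t}\,K$.

We have $\gamma>\hat t$ exactly when $F(\gamma)>1$, and
$$\int_0^\infty\vartheta^2(4\pi t)^{-1/2}e^{-\vartheta^2t/4}\,d\vartheta=t^{-2}.$$
By Tonelli's theorem, the integral in the lemma equals
$$
\frac12\int_0^\infty t^{-2}\,\mathbb P\big(2ut+v\sqrt{2t}\,K>1\big)\,dt=\mathbb E\Big[\frac1{2t_K}\Big],
$$
where $t_K$ solves $2ut+v\sqrt{2t}\,K=1$. Solving this quadratic gives $(2t_K)^{-1/2}=vK/2+\sqrt{u+v^2K^2/4}$. ∎

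*Proof of Theorem 4.1.* It suffices to consider sequences of problems along which $A^2/N\to u$ and $MA/(mN)\to v$. By the definition of $A$, $\max\{u,v\}=1$. The function $I$ is continuous and positive there, and
$$\frac{A^2}{N}\Psi\Big(\frac{M}{2m\sqrt N}\Big)=I\Big(\frac{A^2}N,\frac{MA}{mN}\Big).$$
We must therefore show that $A^2R^{KG}(N)/\rho\to I(u,v)$.

Put $\vartheta=A\theta$, $Z(t)=X(A^2t)/A$, and $t_M=p/A^2$. Then $Z(t)=\vartheta t+\sqrt2B(t)$, where $B$ is a standard Brownian motion independent of $Y$. On $\mathcal E$, Proposition 5.3 gives

$$
2\frac{A^2}{N}t_M+\frac{hA}{N}Z^*(t_M)=1+o(1). \tag{11}
$$

It also shows that KG selects 2 if $Z(t_M)<-w^{13}/A$ and selects 1 if $Z(t_M)>w^{13}/A$. Here $w^{13}/A\to0$. By Lemma 3.1(b), the density of $\theta$ is $(1+o(1))\rho$ uniformly on $[0,s_0]$. Fix $\lambda>1$.

*The contribution of $\vartheta>\lambda$.* On $\mathcal E$ we have $hA/N\le C$. Thus (11) forces $t_M\ge1/8$ or $Z^*(t_M)\ge c_1$, for a constant $c_1>0$. Selecting 2 then requires one of three events:

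- $Z(t)\le c_1/2$ for some $t\ge1/8$;
- $Z$ hits $-c_1$;
- $Z$ hits $c_1$ and later falls to $c_1/2$.

Given $Y$, the first has probability at most $e^{c_1/2-(\vartheta-1)/8}$, by the maximal inequality for the martingale $e^{-Z(t)+(\vartheta-1)t}$. The others have probabilities $e^{-c_1\vartheta}$ and $e^{-c_1\vartheta/2}$. The contribution of $\vartheta>\lambda$ to (9) is therefore at most
$$C\rho A^{-2}\int_\lambda^\infty\vartheta e^{-c\vartheta}\,d\vartheta.$$

*The contribution of $\vartheta\le\lambda$.* Condition on $\{\vartheta\le\lambda\}$, which has probability $(1+o(1))\rho\lambda/A$. The conditional law of $\vartheta$ converges in total variation to the uniform law on $[0,\lambda]$, and $B$ remains an independent Brownian motion. The conditional probability of $\mathcal E$ tends to one, by Proposition 5.1 and Lemma 3.1(c).

We claim that $hm/M\to1$ in conditional probability. Fix a small $\epsilon'>0$. By Lemma 3.1(d), the event $Y_1>(1+\epsilon')m$ has vanishing conditional probability. The event $Y_1<(1-\epsilon')m$ has unconditional probability at most $e^{-H((1-\epsilon')m)}$, and so is negligible. By Hoeffding's inequality, so is the event that more than $\epsilon'M$ alternatives have $|Y_x|>\epsilon'm$.

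Outside these three events, all but $\epsilon'M$ of the gaps $d_x$ lie in $[(1-2\epsilon')m,(1+2\epsilon')m]$. On $\mathcal E$ the remaining terms of $h$ total at most $\epsilon'M/(3\epsilon m)+w^{12}$, because noncontenders have $d_x\ge3\epsilon m$. Letting $\epsilon'\downarrow0$ proves the claim.

Consequently the nondecreasing functions $t\mapsto2(A^2/N)t+(hA/N)Z^*(t)$ approach $F$, uniformly on bounded intervals and in probability. By (11) and the first assertion of Lemma 6.1, $t_M-\hat t\to0$ in probability. Since $Z$ is continuous and $Z(\hat t)\ne0$, the indicators of $\{x^N=2\}$ and $\{Z(\hat t)<0\}$ agree with conditional probability tending to one. The contribution of $\vartheta\le\lambda$ to (9) is thus
$$\rho A^{-2}\Big(\int_0^\lambda\vartheta\,\mathbb P_\vartheta(Z(\hat t)<0)\,d\vartheta+o(1)\Big).$$
Letting $\lambda\to\infty$ and applying Lemma 6.1 completes the proof. ∎

## 7. Conclusion

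For bounded prior parameters, fixed positive noise, and budgets in the range (6), KG attains the optimal opportunity cost to first order exactly when $N\gg M^2/\log M$. Well below this threshold its relative loss is unbounded. The optimality theorems of [3] for two alternatives and for noiseless ordered priors therefore have no constant-factor analogue, in opportunity cost or in budget, with noise and many alternatives. This is true for every sequence of priors satisfying Assumption 3.1.

The results have limits. Both opportunity costs tend to zero in the range (6), so there is no conflict with the additive bound of [3]. We give no rate of convergence, and we make no claim about the experiments in [3], which have $M\le100$ and $N\le10M$. For budgets proportional to $M$, we have determined only the exponent of KG's opportunity cost.

## Appendix A. Proofs

**Proof of Lemma 3.1.** Let $g_x$ be the prior density of $Y_x$. The hazard rate $g_x(t)/\mathbb P(Y_x>t)$ is at most $C(1+|t|)$ for all $t$, and at least $ct$ for $t\ge2\kappa$. Gaussian tail bounds give $m\asymp\sqrt{\log M}$, with $m\sim\sigma\sqrt{2\log M}$ in the identical case. Integrating $-H'(t)/H(t)\asymp t$ proves (a).

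Let $G_x$ be the distribution of $\max_{y\ne x}Y_y$. The density of $\theta$ is
$$\rho(t)=\sum_x\int g_x(z+t)\,dG_x(z).$$
Let $x^*$ be the best alternative and $Y^*$ its value. Substituting $g_x(z)=-\int_z^\infty g_x'$ gives
$$\rho=\mathbb E\big[\beta^0_{x^*}(Y^*-\mu^0_{x^*})\big].$$
We have $\mathbb P(Y^*>t)\le H(t)$ and $\mathbb P(Y^*\le t)\le e^{-H(t)}$, so (a) shows that $Y^*/m\to1$ in probability. Since $\mathbb E(Y^*)^2=O(\log M)$, the convergence also holds in $L^1$. This gives both statements about $\rho$. Similarly, $|g_x'(z+t)|\le\int_z^\infty|g_x''|$ and $|g_x''(y)|\le C(1+y^2)g_x(y)$. Hence $|\rho'(t)|\le C\,\mathbb E[1+(Y^*)^2]\le C\log M$, which completes (b).

For (c), condition on the identity and value $z$ of the third best alternative and on the unordered pair above it. The two values in that pair are independent, with densities $g_x(y)/\mathbb P(Y_x>z)$ on $y>z$. By the hazard bound, these densities are at most $C\ell$ where $|y|\le\ell$. The relevant region has area at most $2st$.

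For (d), both of the two best values exceed $m$, and each $g_x$ decreases on $[m,\infty)$. A union bound over pairs gives the bound $H((1+\epsilon)m)\,s\sum_xg_x(m)$. Finally, $\sum_xg_x(m)\le CmH(m)=Cm$. ∎

**Proof of Lemma 5.1.** For (G1), apply Gaussian tail bounds to the $Y_x$, to the increments of $W_x$ between integer times, and to its oscillations on unit intervals. The number of these variables is polynomial in $M$, so a large $C_1$ suffices.

The first part of (G2) fails with probability at most $e^{-H((1-\epsilon)m)}$. The number of contenders is a sum of independent indicators with mean at most $\sqrt w$. It exceeds $w$ with probability at most $(e/\sqrt w)^w$.

For (G3), condition on $Y$. From any starting point, the expected number of visits of the random walk $X_{xy}(j)$ to $[-L,L]$ in its next $k$ steps is at most
$$\sum_{j=1}^k\frac{2L}{\sqrt{4\pi j}}\le2L\sqrt k.$$
By Markov's inequality and the strong Markov property, the probability of at least $i\lceil4L\sqrt k\rceil$ visits by time $k$ is at most $2^{-i}$. Take $i=\lfloor\ell^2/5\rfloor$ and sum over $x,y,L,k$. ∎

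**Proof of Proposition 5.1.** On $\mathcal G$, at any time $n<\tau$ with $n\le N$, some alternative has bounded precision and hence has $a_x^n\le C\ell$. By (3),

$$
\nu^n\ge M^{-C_3}. \tag{12}
$$

Whenever all precisions are at least $1/\kappa$, we have $\nu^n\le\kappa e^{-(a^n)^2/2}$. Thus (12) implies $a^n\le C\ell$.

Put $n_1=\min\{\tau,\lfloor Mw\rfloor\}$, and let $\mathcal C$ be the set of alternatives with precision at least $p_0=M^{9/10}$ at time $n_1$. Then $|\mathcal C|\le2M^{1/10}w$, and Lemma 3.2 verifies the hypothesis on rivals in Lemma 5.3. On $\mathcal G$, every precision at time $n_1$ is therefore at most
$$C(M^{9/10}+M^{2/5}w^4\ell^6)\le M.$$

Now run KG indefinitely. Let $\xi$ be the first time at which (12) fails or some precision exceeds $M$. This is a bounded stopping time, and we have shown that $\xi>\lfloor Mw\rfloor$ on $\mathcal G\cap\{\tau>Mw\}$. We will prove that

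$$
\mathbb E\xi\le M^{1+o(1)}, \tag{13}
$$

uniformly over all initial states with precisions at least $1/\kappa$ and arbitrary means. The posterior state is a Markov chain. Applying (13) and Markov's inequality to successive blocks of $\lceil M\sqrt w\rceil$ steps gives $\mathbb P(\xi>\lfloor Mw\rfloor)\le2^{-\sqrt w/2}$. The event $\mathcal G'=\mathcal G\cap\{\tau\le Mw\}$ then has the required properties.

To prove (13), put $a_0=(\log M)^{1/3}$. Call a step $n<\xi$ *exceptional* if the measured alternative has precision below $\log M$ or if $a^n<a_0$. Call it *regular* otherwise.

There are at most $M(1+\log M)$ exceptional steps of the first kind. At a step of the second kind,
$$\nu^n\ge f(-a_0)/(M+1)=M^{-1-o(1)}.$$
The expected increments of the largest posterior mean telescope, so
$$\sum_n\mathbb E\nu^n\le\mathbb E\max_xY_x-\max_x\mu_x^0\le\mathbb E\max_x(Y_x-\mu_x^0)\le\sqrt{2\kappa\log M}.$$
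The expected number $E_{\rm exc}$ of exceptional steps is thus at most $M^{1+o(1)}$.

Consider a regular step. Write $a=a^n$, and let $\beta$ be the precision of the measured alternative $x$. Then $4<a_0\le a\le C\ell\le\log M\le\beta$. With probability $q=\Phi(4)-\Phi(3)$, the mean of $x$ moves toward that of its rival by between three and four standard deviations. Since $b(\beta+1)/b(\beta)\le1+1/\beta$, in this case
$$a_x^{n+1}\le(1+1/\beta)(a-3)\le a-2.$$
By (3),
$$\nu^{n+1}\ge\nu_x^{n+1}\ge\tfrac12e^{2a-2}\nu^n\ge e^{a_0}\nu^n.$$

Let $\alpha=\log(2/q)/a_0$ and $J^n=(\nu^n)^\alpha$. Then $0\le J^n\le\kappa$, and before $\xi$ we have $J^n\ge M^{-C_3\alpha}=M^{-o(1)}$. At a regular step, the conditional expectation of $J^{n+1}$ is at least $qe^{\alpha a_0}J^n=2J^n$. At an exceptional step, $J^{n+1}-J^n\ge-\kappa$. Summing the increments up to $\xi$, we find that the expected number $E_{\rm reg}$ of regular steps satisfies
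$$M^{-C_3\alpha}E_{\rm reg}-\kappa E_{\rm exc}\le\kappa.$$
This proves (13). ∎

**Proof of Proposition 5.2.** Let $n_1=\min\{T(L),N\}$. Levels before $\tau$ are below $w$, so $n_1\ge\tau$.

Suppose that $\tau\le n<n_1$ and that $x=x^n$ has precision at least $L$. Then $\Delta_x^n<1$. Either $x$ or its rival is a leader, and a leader has mean at least $(1-2\epsilon)m$. Both therefore have true value at least $(1-3\epsilon)m-1$, and both are contenders.

It follows that each noncontender is measured at most $L+1$ times during $[\tau,n_1)$. It also follows that Lemma 5.3 applies to the set of contenders with $p_0=M+L$, since no precision reaches $p_0$ before $\tau$. Counting measurements gives
$$
n_1\le Mw+M(L+1)+Cw(M+L+w^4\ell^4L^2)\le CML+w^6L^2.
$$
For $L\le A/w^4$, the right side is at most $CNm/w^4+N/w^2=o(N)$. Hence $T(L)=n_1=o(N)$.

At time $T(L)$, Lemma 5.2 gives $a_z\ge L/2$ for every $z$. Let $y$ be the leader at that time. For $z\ne y$ we have $\Delta_y\le\Delta_z$, so $\min\{\beta_y,\beta_z\}\ge cL/\Delta_z$. By (7),
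$$\Delta_z=\mu_y-\mu_z\le d_z+C\sqrt{r\Delta_z}.$$
Thus $\Delta_z\le C(d_z+r)$, and

$$
\min\{\beta_y,\beta_z\}\ge\frac{cL}{d_z+r}\qquad(z\ne y). \tag{14}
$$

Fix $x\ne1$. If $y=1$, use (14) with $z=x$. If $y\ne1$, use it with $z=1$, and also with $z=x$ when $x\ne y$. In every case $\min\{\beta_1,\beta_x\}\ge cL/(d_x+r)$. Precisions never decrease, so (7) gives the stated bound at all later times. ∎

**Proof of Proposition 5.3.** All gaps are at most $2\ell$, and noncontenders have gaps at least $3\epsilon m$. The contenders contribute at most $w^{12}$ to $h$. Hence $h\asymp M/m$.

Take $L=w^{12}$ and $n_0=T(L)=o(N)$. Both $r=\ell^2/L$ and $\theta\le w^{-95}$ are $o(d_3)$. By Proposition 5.2, at all times $n\in[n_0,N]$ alternatives 1 and 2 have the two largest posterior means, and

$$
\Delta_x^n=(1+o(1))d_x\qquad\text{uniformly in }x\ge3. \tag{15}
$$

*The two best alternatives.* Suppose that, before $n_0$, KG measures an alternative $x\in\{1,2\}$ with precision at least $w^{24}$. By Lemma 3.2 and (7), any rival $y$ satisfies
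$$|Y_x-Y_y|\le Lw^{-24}+C\ell w^{-12}=o(d_3),$$
so $y\in\{1,2\}$. Lemma 5.3 now shows that both precisions are at most $w^{25}$ at time $n_0$.

Let $p^n=\min\{\beta_1^n,\beta_2^n\}$. From time $n_0$ on, alternatives 1 and 2 are each other's rivals. By Lemma 3.2, any measurement of the pair goes to a member with precision $p^n$. Hence
$$\max\{\beta_1^n,\beta_2^n\}\le\max\{w^{25},p^n+1\}.$$

If $p^n\ge w^{25}$, then (8) applies with $t=p^n$. Otherwise, (7) and (G1) bound both $p^n|\mu_1^n-\mu_2^n|$ and $X^*(w^{25})$ by $C\ell w^{25/2}$. Replacing $p^n$ by $b(p^n)$ changes the former product by at most $C\ell$. In either case, for $n_0\le n\le N$,

$$
|p^n(\mu_1^n-\mu_2^n)-X(p^n)|\le w^{13},\qquad
\big|\min\{a_1^n,a_2^n\}-|X(p^n)|\big|\le w^{13}. \tag{16}
$$

Taking $n=N$ gives the second assertion of (10).

*The other alternatives.* If $x\ge3$ is measured at a time $n\in[n_0,N)$, then Lemma 5.2 and (16) give $a_x^n\le X^*(p)+2w^{13}$. By (15), the number of measurements of $x$ during $[n_0,N)$ is at most

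$$
1+(1+o(1))\,\frac{X^*(p)+2w^{13}}{d_x}. \tag{17}
$$

In the other direction, we claim that

$$
\beta_x^N+\tfrac12\ge(1-o(1))\,\frac{X^*(p)-3w^{13}}{d_x}\qquad(x\ge3). \tag{18}
$$

Choose $t\le p$ with $|X(t)|=X^*(p)$. If $t\le w^{25}$, the right side of (18) is negative. Otherwise there is an $n\in[n_0,N)$ with $p^n<t\le p^{n+1}\le p^n+1$. At that step KG measures a member of the pair with precision $p^n$. By (16) and (G1),
$$a^n=\min\{a_1^n,a_2^n\}\ge X^*(p)-2w^{13}.$$
Lemma 5.2 gives $a_x^n\ge X^*(p)-3w^{13}$, and (18) follows from (15).

The alternatives $x\ge3$ receive $N-2p+O(w^{25})$ measurements in total. Sum (17) and (18) over $x\ge3$, and note that $n_0$, $M$, $w^{25}$, and $hw^{13}$ are all $o(N)$. This gives
$$N-2p=(1+o(1))hX^*(p)+o(N),$$
which implies the first assertion of (10). ∎

**Proof of Proposition 4.1.** We use Lemma 5.1 and the identity $\int_0^\infty z\Phi(-z)\,dz=1/4$.

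*Lower bound.* Fix $\lambda>0$. Let $D$ be the set of value vectors with $\max_x|Y_x|\le\ell$ and $\theta\le\lambda/\sqrt N$. Exchanging the two largest coordinates preserves $D$ and Lebesgue measure. It changes the prior density by a factor $e^{O(\ell\theta)}=1+o(1)$.

Consider two vectors related by this exchange. Let the exchanged coordinates be $i$ and $j$, with average value $z$. Any policy can be simulated from $N$ independent observations $\chi_n$ with common law $\mathcal N(\pm\theta/2,1)$, the sign indicating which vector is true. A measurement of $i$ returns $z+\chi_n$, a measurement of $j$ returns $z-\chi_n$, and all other measurements are generated independently.

By the Neyman–Pearson lemma, the policy's two probabilities of incorrect selection sum to at least $2\Phi(-\theta\sqrt N/2)$. An incorrect selection costs at least $\theta$. By Lemma 3.1(b),
$$
R^*(N)\ge(1-o(1))\,\mathbb E\big[\theta\,\Phi(-\theta\sqrt N/2)1_D\big]
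=(1-o(1))\frac{4\rho}{N}\int_0^{\lambda/2}z\Phi(-z)\,dz.
$$
Let $\lambda\to\infty$.

*Upper bound.* Proceed in rounds, starting with all alternatives. In round $k$, measure each surviving alternative once. Then discard those whose sample mean is more than $4\ell/\sqrt k$ below the largest surviving sample mean.

On $\mathcal G$, the sample means in round $k$ are accurate to within $2\ell/\sqrt k$. Thus the best alternative always survives, and every survivor of round $k$ has $d_x\le8\ell/\sqrt k$. An inferior alternative is measured at most $1+64\ell^2/d_x^2$ times. For a noncontender this is at most a constant $C_4$.

Set $C_0=C_4+1$ and $k_0=\lfloor(N-C_0M)/2\rfloor$. Stop after round $k_0$, or earlier if the budget does not cover another round. Select the survivor with the largest sample mean. The expected opportunity cost of this procedure bounds $R^*(N)$, because using the remaining budget and selecting a leader can only help.

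On $\mathcal G$, the first $k$ rounds use at most $C_4M+wk$ measurements, so at least $N/(3w)$ rounds are completed. The opportunity cost is therefore at most $s_1=8\ell\sqrt{3w/N}$, and it vanishes unless $\theta\le s_1$. By Lemma 3.1(c), the case $\theta'<w^{-2}$ contributes at most $C\ell^2s_1^2w^{-2}=o(1/N)$.

If $\theta'\ge w^{-2}$, the contenders other than the two best use at most $w(1+64\ell^2w^4)\le M$ measurements. Round $k_0$ is then completed. Since $s_1<w^{-2}$, an error requires the second best alternative to have a sample mean at least that of the best after $k_0$ measurements each. Given $Y$, this event has probability $\Phi(-\theta\sqrt{k_0/2})$. Hence
$$
R^*(N)\le(1+o(1))\rho\int_0^{s_1}t\,\Phi\big(-t\sqrt{k_0/2}\big)\,dt+o(1/N)
\le(1+o(1))\frac{\rho}{2k_0}.\qquad∎
$$
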